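# On the vanishing-delay limit in the problem of damping a neutral-type control system on a temporal star graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-energy damping of a neutral pantograph system on a temporal star graph as the contraction factor $q$ tends to $1$, so that the delay disappears. The coefficients are fixed, and the neutral coefficients $a_j$ differ from $-1$, so the formal limit is a system of ordinary differential equations. We find the limits of the minimal energy and of the optimal controls. They are those of the delay-free problem with Kirchhoff conditions, except when $|a_1|\ge1$ on the incoming edge, $|a_j|\le1$ on all outgoing edges, and not all $a_j$ equal $1$. In that range other vertex conditions arise and the limiting energy is strictly smaller. We determine when it is zero. If in that case some outgoing edge is of neutral type, the energy is exponentially small, and we find its order up to a bounded factor. An example shows that on a tree with two internal vertices the limit need not exist.

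**Contents.** 1. Introduction. 2. Statement of the variational problems on the star graph. 3. Reduction to a problem for the common history. 4. Independence of the scenarios. 5. Passage to the limit.

## 1. Introduction

A differential operator on a graph, or quantum graph, is specified by equations on the edges and matching conditions at the vertices, most often continuity and the Kirchhoff condition [1]. If the graph is the limit of a finer model, these conditions have to be derived. For thin spatial networks they are known to depend on the solutions of a model problem near the vertex [2].

On a temporal graph the edges are time intervals, and the edges leaving a vertex are alternative scenarios. Buterin [3] introduced global delay, which passes through the vertices. In [4, 5] he used it to transfer to graphs the damping problem of Krasovskii [6] and Skubachevskii [7], and found that optimal trajectories obey Kirchhoff-type conditions.

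For the generalized pantograph equation (see [8]), the damping problem on an interval was solved by Rossovskii [9]. Lednov treated retarded pantograph equations on trees [10] and then, in [11], the neutral system
$$
\ell_jy_j(t):=y_j'(t)+a_jy_j'(t/q)+b_jy_j(t)+c_jy_j(t/q)=u_j(t),\qquad t\in e_j,\quad j=\overline{1,m}. \tag{1.1}
$$
Here $q>1$, and the graph is a star with incoming edge $e_1=[0,T]$ and outgoing edges $e_j=[T,\tau_j]$, $j=\overline{2,m}$. Put $A:=\max_{j\ge2}|a_j|$.

**Theorem 1.1 ([11]).** *Let $\tau_j>qT$ for $j=\overline{2,m}$, $|a_1|\ne q^{-1/2}$ and $A>0$. Then the problem of damping (1.1) with minimal energy has a unique solution in $W_2^1$, and this solution satisfies a Kirchhoff-type condition at the internal vertex.*

For $q=1$ and $a_j\ne-1$, system (1.1) consists of ordinary differential equations, and its optimal trajectory again satisfies the continuity and Kirchhoff conditions. We ask whether this delay-free problem is the limit of the problems with $q>1$. As far as we know, the question has not been considered. Assuming $a_j\neq-1$ for all $j$, we obtain the following answer.

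- If $|a_1|<1$ or $A>1$, the limit is the delay-free problem.
- If $|a_1|\ge1=A$, the limiting trajectory may jump at the vertex, at an explicit quadratic cost.
- If $|a_1|\ge1>A$, jumps cost nothing. Outside an explicit exceptional family of coefficients, all scenarios can be damped simultaneously with energy tending to zero. For such coefficients with $A>0$, the minimal energy has exact order $(\ln q)^{-d}e^{-S/\ln q}$. The number $S>0$ is explicit, and $d=2m-3$ for almost all coefficients.

The mechanism is as follows. A rapidly varying solution is multiplied by approximately $-a_j$ at each delay step. If $|a_1|>1>A$, it grows towards the vertex and decays after it, like the interface state of a dimerized chain [12]. Such a solution is cheap to create and to remove, but at the vertex it shifts the slowly varying part of the trajectory. To leading order, the shifts on the different edges are tied together. We show that higher orders in $q-1$ make them independent, apart from explicitly described relations.

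Several classical ideas are used. Separating slow solutions from a rapidly decaying remainder for small delays goes back to Ryabov and Driver; see [13] and, for neutral equations, [14]. The bilinear form in Section 3 is the standard one [15], and the power series there is of the type used in [8]. The elimination step in Lemma 4.1 is the usual argument for dissimilar hypergeometric terms [16]. It is also well known that small delays can destroy stability [17]. The effect studied here concerns optimal control and is caused by the vertex: it is absent when all $a_j$ are equal.

Section 2 states the original and the limiting problems. Section 3 estimates the cost of each edge in terms of the history shared by the edges, and Section 4 proves the independence just mentioned. The main results, Theorems 5.1 and 5.2, are obtained in the last section.

## 2. Statement of the variational problems on the star graph

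We measure time on every edge from the root, which differs from [11] only by a shift. Fix $m\ge2$, times $0<T<\tau_j$, weights $\alpha_j>0$, an initial value $y_0\neq0$, and real coefficients with
$$
a_j\ne-1,\qquad j=\overline{1,m}. \tag{2.1}
$$
A trajectory $y=[y_1,\dots,y_m]$, where $y_1\in W_2^1[0,T]$ and $y_j\in W_2^1[T/q,\tau_j]$ for $j\geq2$, is *admissible* if
$$
y_j=y_1\ \text{ on }[T/q,T],\qquad j=\overline{2,m}, \tag{2.2}
$$
$$
y_1(0)=y_0,\qquad y_j=0\ \text{ on }[\tau_j/q,\tau_j],\quad j=\overline{2,m}. \tag{2.3}
$$
The minimal energy is the infimum over admissible trajectories
$$
E(q):=\inf\mathcal J_q(y),\qquad \mathcal J_q(y):=\sum_{j=1}^m\alpha_j\int_{e_j}(\ell_jy_j)^2\,dt .
$$
If $A>0$, Theorem 1.1 shows that it is attained for all $q$ close to $1$. Our proofs do not use this.

For $q=1$ the expression $\ell_j$ becomes
$$
\ell_j^\circ z:=(1+a_j)(z'+\lambda_jz),\qquad \lambda_j:=\frac{b_j+c_j}{1+a_j}.
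$$
Consider tuples of functions $z_j\in W_2^1(e_j)$ such that
$$
z_1(0)=y_0,\qquad z_j(\tau_j)=0,\quad j=\overline{2,m}, \tag{2.4}
$$
and write $x_j:=z_j(T)$. The delay-free energy $E(1)$ is the minimum of $\mathcal J_1(z)=\sum_j\alpha_j\int_{e_j}(\ell_j^\circ z_j)^2dt$ under (2.4) and $x_1=\dots=x_m$.

Call an edge *elementary* if $c_j=a_jb_j=0$, that is, if its equation is $y'+by=u$ or $y'(t)+ay'(t/q)=u$. Let $D$ be the set of indices of the elementary edges.

**Definition 2.1.** The *limiting problem* is to minimize $\mathcal J_1(z)+\kappa\Delta^2$ over all $z$ satisfying (2.4) and all $X,\Delta\in\mathbb R$, subject to the following vertex conditions.

- **Case I:** $|a_1|<1$ or $A>1$. Here $\kappa=0$ and $x_1=\dots=x_m$.
- **Case II:** $|a_1|\ge1=A$. Here $x_j=X+\Delta/(1+a_j)$ for all $j$, and
$$
\kappa=\sum_{j\ge2,\ a_j=1}\alpha_j\kappa_j,\qquad \kappa_j:=\frac{\tau_j}{T(\tau_j-T)}.
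$$
- **Case III:** $|a_1|\ge1>A$. Here $\kappa=0$, $x_j=X+\Delta/(1+a_j)$ for $j\in D$, and $x_j=x_k$ whenever $(a_j,b_j,c_j)=(a_k,b_k,c_k)$.

The minimal value is denoted by $E_*$.

This problem reduces to a finite-dimensional one. Put $\sigma_1=1$ and $\eta_1=y_0e^{-\lambda_1T}$, and put $\sigma_j=-1$ and $\eta_j=0$ for $j\ge2$. Under (2.4),
$$
x_j-\eta_j=\int_{e_j}g_j\,\ell_j^\circ z_j\,dt,\qquad g_j(t):=\frac{\sigma_je^{\lambda_j(t-T)}}{1+a_j}. \tag{2.5}
$$
Hence, for given $x_j$, the least value of $\int_{e_j}(\ell_j^\circ z_j)^2dt$ is $w_j(x_j-\eta_j)^2$, where $w_j:=\|g_j\|_{L_2(e_j)}^{-2}$. It is attained only when $\ell_j^\circ z_j$ is a multiple of $g_j$. Thus
$$
E_*=\min\big(Q(x)+\kappa\Delta^2\big),\qquad Q(x):=\sum_{j=1}^m\alpha_jw_j(x_j-\eta_j)^2, \tag{2.6}
$$
under the vertex conditions. Since $Q$ is strictly convex, the minimizing trajectory $z^*$ is unique.

Equivalently, $z^*$ solves a boundary value problem for the equations $z_j''=\lambda_j^2z_j$. Introduce the fluxes
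$$
\Pi_j:=\sigma_j\alpha_j(1+a_j)\,\ell_j^\circ z_j^*(T)=\alpha_jw_j(x_j-\eta_j).
$$
Stationarity in (2.6) adds the following conditions.

- In Case I, the Kirchhoff condition $\sum_j\Pi_j=0$.
- In Case II, $\sum_j\Pi_j=0$ and $\sum_j\Pi_j/(1+a_j)=-\kappa\Delta$.
- In Case III, $\sum_{j\in D}\Pi_j=\sum_{j\in D}\Pi_j/(1+a_j)=0$, and a separate Kirchhoff condition for each class of non-elementary edges with equal coefficients.

**Example 2.1.** Let $m=2$, $T=1$, $\tau_2=2$, $\alpha_j=y_0=1$, $b_j=c_j=0$ and $a_1=2$. The theorems below give $E(q)\to E(1)$ for $|a_2|>1$. For $a_2=1$ they give $E(q)\to8/3$, whereas $E(1)=36/13$. For $a_2=1/2$ we have $E(1)=9/5$, whereas $E(q)$ has order $(\ln q)^{-1}4^{-\ln2/\ln q}$.

## 3. Reduction to a problem for the common history

From now on $\varepsilon:=\ln q$ is sufficiently small, and $C$ denotes positive constants depending only on the fixed data. The relation $f\asymp g$ means $C^{-1}g\le f\le Cg$. A norm without a subscript is the $L_2$-norm. We omit the index $j$ when working on one edge.

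The edges interact only through the *history*
$$
\varphi(\theta):=y_j(Te^{\varepsilon\theta}),\qquad \varphi\in H:=W_2^1[-1,0],
$$
for which $\|\varphi'\|\asymp\varepsilon^{1/2}\|y_j'\|_{L_2(T/q,T)}$. Let $F_j(\varphi)$ be the infimum of $\|\ell_jy_j\|^2$ over the functions $y_j$ that have history $\varphi$ and satisfy their condition in (2.3). Then
$$
E(q)=\inf_{\varphi\in H}\sum_{j=1}^m\alpha_jF_j(\varphi). \tag{3.1}
$$
For a constant history $x$ we have
$$
\limsup_{\varepsilon\to0}F_j(x)\le w_j(x-\eta_j)^2. \tag{3.2}
$$
Indeed, let $z$ be smooth and constant near each end of $e_j$, and extend it by these constants. Then $\ell_jz\to\ell_j^\circ z$ uniformly. Such functions are dense among the $W_2^1$-functions with the same end values.

We first construct a slowly varying solution of the adjoint equation
$$
\ell^*p(t):=-\big(p(t)+aq\,p(qt)\big)'+bp(t)+cq\,p(qt)=0.
$$
Its formal power series solution is $\sum_n\gamma_nt^n/n!$, where
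$$
\gamma_n(q):=\prod_{k=1}^n\frac{b+cq^k}{1+aq^{k+1}}.
$$
Put $\tau:=\max_j\tau_j$.

**Lemma 3.1.** *There is $p\in W_\infty^1[0,q\tau]$ with $\ell^*p=0$ on $(0,\tau)$ such that, for every $L$,*
$$
p=\sum_{k<L}\varepsilon^kp^{[k]}+O(\varepsilon^L)\quad\text{in }W^1_\infty[0,q\tau]. \tag{3.3}
$$
*The functions $p^{[k]}$ are entire and independent of $\varepsilon$, and $\sum_k\varepsilon^k(p^{[k]})^{(n)}(0)$ is the Taylor series of $\gamma_n(e^\varepsilon)$. In particular, $p^{[0]}=e^{\lambda t}$. For an elementary edge one can take $p=e^{bt}$.*

*Proof.* The last assertion is checked directly. By (2.1), there are $\delta,M>0$ such that $\gamma_n(e^\varepsilon)=\sum_k\gamma_{n,k}\varepsilon^k$ is holomorphic and bounded by $M^n$ for complex $|\varepsilon|\le2\delta/(n+1)$. Cauchy's inequalities give
$$
|\gamma_{n,k}|\le M^n\Big(\frac{n+1}{2\delta}\Big)^k,\qquad
\Big|\gamma_n-\sum_{k<L}\gamma_{n,k}\varepsilon^k\Big|\le2M^n\Big(\frac{(n+1)\varepsilon}{2\delta}\Big)^L,
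$$
the second one for $(n+1)\varepsilon\le\delta$. Hence the functions $p^{[k]}:=\sum_n\gamma_{n,k}t^n/n!$ are entire, and the polynomial
$$
P:=\sum_{n\le N}\gamma_n\frac{t^n}{n!},\qquad N:=\lfloor\delta/\varepsilon\rfloor-1,
$$
satisfies (3.3). It remains to find an exact solution that differs from $P$ by $O(\varepsilon^L)$ for every $L$.

If $|a|\ge1$, then (2.1) gives $|1+aq^{k+1}|\ge C^{-1}q^{k+1}$ for all $k$. So $|\gamma_n|\le C^n$ for all $n$, and the full series is such a solution.

Let $|a|<1$. The residual $f:=\ell^*P=(b+cq^{N+1})\gamma_Nt^N/N!$ is $O(\varepsilon^L)$ for every $L$. We seek $p=P+V$, where $V=0$ on $[\tau,q\tau]$ and $v=V'$ satisfies
$$
v(t)=f(t)-aq^2v(qt)+bV(t)+cqV(qt),\qquad 0<t<\tau .
$$
In the norm $\operatorname{ess\,sup}e^{\mu t}|v(t)|$, the right-hand side has Lipschitz constant at most $|a|q^2+(|b|+|c|q)/\mu$. For a large fixed $\mu$ this is a contraction, uniformly in small $\varepsilon$. Its fixed point satisfies $\|V\|_{W^1_\infty}\le C\|f\|_{L_\infty}$. ∎

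We use the same $p$ on edges with the same coefficients, and $p=e^{bt}$ on elementary edges.

For any Lipschitz function $P$, real or complex, put
$$
\Lambda_t[P]y:=\big(P(t)+aqP(qt)\big)y(t)-q\int_{t/q}^tP(qs)\big(ay'(s)+cy(s)\big)\,ds .
$$
Differentiation gives the Lagrange identity
$$
\frac{d}{dt}\Lambda_t[P]y=P\,\ell y-y\,\ell^*P. \tag{3.4}
$$
For $\Lambda_t:=\Lambda_t[p]$, integration by parts gives
$$
\Lambda_ty=p(t)\big(y(t)+aq\,y(t/q)\big)+\int_t^{qt}r(s)\,y(s/q)\,ds,\qquad r:=aqp'-cp. \tag{3.5}
$$
In particular, $\Lambda_t1=(1+a)e^{\lambda t}+O(\varepsilon)$ is bounded away from zero, and $|\Lambda_ty-y(t)\Lambda_t1|\le C\int_{t/q}^t|y'|\,ds$. Therefore
$$
\max_{[t/q,t]}|y|\le C\Big(|\Lambda_ty|+\int_{t/q}^t|y'|\,ds\Big). \tag{3.6}
$$

On $H$ we introduce the functionals
$$
\xi_j(\varphi):=\frac{\Lambda_{j,T}\,y_j}{\Lambda_{j,T}1},\qquad X(\varphi):=\varphi(-1),\qquad\Delta(\varphi):=\varphi(0)-\varphi(-1).
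$$
The number $\xi_j(\varphi)$ plays the role of the vertex value of the slow part of $y_j$. By (3.5),
$$
|\xi_j(\varphi)-\varphi(0)|\le C\|\varphi'\|,\qquad \xi_j=X+\frac{\Delta}{1+a_j}+O(\varepsilon)\ \text{ in }H^*. \tag{3.7}
$$
On elementary edges $r=0$, so that
$$
\xi_j=X+\frac{\Delta}{1+a_jq},\qquad j\in D. \tag{3.8}
$$
If $y_j$ satisfies its condition in (2.3), integration of (3.4) yields an exact analogue of (2.5):
$$
\xi_j(\varphi)-\eta_j^\varepsilon=\int_{e_j}g_j^\varepsilon\,\ell_jy_j\,dt. \tag{3.9}
$$
Here $g_j^\varepsilon:=\sigma_jp_j/\Lambda_{j,T}1$ tends to $g_j$ uniformly, $\eta_1^\varepsilon:=(1+a_1q)p_1(0)y_0/\Lambda_{1,T}1$ tends to $\eta_1$, and $\eta_j^\varepsilon:=0$ for $j\ge2$.

**Lemma 3.2.** (a) *If $|a_1|<1$, then $\|\varphi'\|\le C\varepsilon^{1/2}(|y_1(0)|+\|\ell_1y_1\|)$ for all $y_1\in W_2^1[0,T]$.*

(b) *If $|a_1|\ge1$, then $F_1(\varphi)=\|g_1^\varepsilon\|^{-2}(\xi_1(\varphi)-\eta_1^\varepsilon)^2$ for all $\varphi\in H$.*

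*Proof.* (a) For $0<s\le T$ the equation gives
$$
(1-|a|\sqrt q)\,\|y'\|_{L_2(0,s)}\le\|\ell y\|+C\|y\|_{L_2(0,s)}.
$$
Hence $y(s)^2\le C\big(y(0)^2+\|\ell y\|^2+\int_0^sy^2dt\big)$. Gronwall's inequality bounds $y$, and then $\|y'\|$, by $C(|y(0)|+\|\ell y\|)$.

(b) The inequality "$\ge$" follows from (3.9). For the converse, put
$$
u:=(\xi_1(\varphi)-\eta_1^\varepsilon)\,g_1^\varepsilon/\|g_1^\varepsilon\|^2 .
$$
Continue the history continuously to $(0,T]$ by solving, step by step to the left,
$$
ay'(s)+cy(s)=u(qs)-y'(qs)-by(qs).
$$
For $0<s<T/q$ this equation gives
$$
(|a|\sqrt q-1)\,\|y'\|_{L_2(s,T/q)}\le\|u\|+\|y'\|_{L_2(T/q,T)}+C\|y\|_{L_2(s,T)}.
$$
Since $|a|\sqrt q>1$, Gronwall's inequality, now with $q$ fixed, shows that $y\in W_2^1[0,T]$. Identity (3.9) holds with $y(0)$ in place of $y_0$, and the choice of $u$ forces $y(0)=y_0$. ∎

We turn to the outgoing edges. Let $K_j:=\varepsilon^{-1}\ln(\tau_j/T)$ be the number of delay steps on $e_j$.

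**Lemma 3.3.** *Let $j\ge2$.*

(a) *Let $y_j$ satisfy (2.3), and put $u=\ell_jy_j$. Then*
$$
\|\varphi'\|\le C\|u\|\cdot\begin{cases}\varepsilon^{1/2},&|a_j|>1,\\ 1,&a_j=1,\\ \varepsilon^{1/2}|a_j|^{-K_j},&0<|a_j|<1.\end{cases}
$$
*If $a_j=1$, then also $\max|y_j|\le C\|u\|$.*

(b) *If $|a_j|<1$, then, uniformly in $\varphi\in H$,*
$$
F_j(\varphi)^{1/2}\le\big(w_j^{1/2}+o(1)\big)|\xi_j(\varphi)|+C\varepsilon^{-1/2}(|a_j|+C\varepsilon)^{K_j-3}\|\varphi'\|.
$$

*Proof.* Put $I_k:=[q^{k-1}T,q^kT]$ and $n_k:=\|y'\|_{L_2(I_k)}$. Take $L_2(I_{k+1})$-norms in
$$
y'(t)+ay'(t/q)=u(t)-by(t)-cy(t/q).
$$
Using $|I_k|\asymp\varepsilon$, $\|y'(\cdot/q)\|_{L_2(I_{k+1})}=\sqrt q\,n_k$ and (3.6), we obtain
$$
\big|n_{k+1}-|a|n_k\big|\le\|u\|_{L_2(I_{k+1})}+C\varepsilon^{1/2}\max_{t\in e_j}|\Lambda_ty|+C\varepsilon(n_k+n_{k+1}). \tag{3.10}
$$

(a) Extend $y$ and $u$ by zero beyond $\tau_j$. Then (3.10) holds for all $0\le k<K_j$, and $n_k=0$ for $k\ge K_j$. Since $\Lambda_{\tau_j}y=0$, identity (3.4) gives $|\Lambda_ty|\le C\|u\|$. Thus
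$$
n_k\le(|a|^{-1}+C\varepsilon)n_{k+1}+Cd_k,\qquad d_k:=\|u\|_{L_2(I_{k+1})}+\varepsilon^{1/2}\|u\|.
$$
Here $\sum_{k<K_j}d_k^2\le C\|u\|^2$, and $(1+C\varepsilon)^{K_j}$ is bounded. Iteration and the Cauchy–Schwarz inequality give
$$
n_i\le C\|u\|\Big(\sum_{0\le k<K_j}|a|^{-2k}\Big)^{1/2},\qquad i\ge0.
$$
Taking $i=0$ gives the bounds for $\varphi'$. If $a=1$, then all $n_i\le C\varepsilon^{-1/2}\|u\|$, and (3.6) bounds $y$.

(b) The function $F_j^{1/2}$ is a seminorm, and $\xi_j(1)=1$. Subtracting the constant $\xi_j(\varphi)$ and using (3.2), we may assume that $\xi_j(\varphi)=0$.

Solve $\ell y=0$ forward by steps. Then $\Lambda_ty\equiv0$, and (3.10) gives $n_{k+1}\le(|a|+C\varepsilon)n_k$. Let $K:=\lfloor K_j\rfloor-2$. Keep $y$ up to the time $q^KT$, bring it linearly to zero on $I_{K+1}$, and put it equal to zero afterwards. The new function satisfies (2.3).

By (3.6), $\max_{I_K}|y|\le C\varepsilon^{1/2}n_K$. The new control is supported in $I_{K+1}\cup I_{K+2}$, and its norm is therefore at most
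$$
Cn_K\le C(|a|+C\varepsilon)^K\varepsilon^{-1/2}\|\varphi'\|.\qquad∎
$$

On an outgoing edge with $a_j=1$, the fast part of the trajectory has a finite limiting cost. Let $\Omega:=\pi(2\mathbb Z+1)$. The functions $e^{i\omega\theta}$, $\omega\in\Omega$, form an orthonormal basis of $L_2(-1,0)$.

**Lemma 3.4.** *Let $j\ge2$ and $a_j=1$.*

(a) *Let $\varepsilon\to0$ along a sequence, and let $y^\varepsilon_j$ satisfy (2.3). If $u^\varepsilon:=\ell_jy_j^\varepsilon\to u$ weakly in $L_2(e_j)$ and the histories $\varphi^\varepsilon$ tend to $\varphi$ weakly in $H$, then*
$$
\liminf\|u^\varepsilon\|^2\ge\|u\|^2+\kappa_j\|\varphi'\|^2.
$$

(b) *If $\varphi=x+\sum_{\omega\in\Omega}\varphi_\omega e^{i\omega\theta}$ is a finite real sum, then $x=X(\varphi)+\Delta(\varphi)/2$ and*
$$
\limsup_{\varepsilon\to0}F_j(\varphi)\le w_jx^2+\kappa_j\|\varphi'\|^2.
$$

*Proof.* Put $\chi_\omega(t):=(t/T)^{i\omega/\varepsilon}$ and $G_\omega(t):=e^{i(b-c)(t-T)/\omega}$. Then
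$$
\chi_\omega(qt)=-\chi_\omega(t),\qquad \chi_\omega'(t)=\frac{i\omega}{\varepsilon t}\chi_\omega(t).
$$

(a) For $P_\omega:=\chi_\omega G_\omega/t$ we have
$$
P_\omega(t)+qP_\omega(qt)=\chi_\omega(t)\,\frac{G_\omega(t)-G_\omega(qt)}t.
$$
This function is $O(\varepsilon)$, and its derivative is $(b-c)P_\omega+O(\varepsilon)$. Consequently
$$
\ell^*P_\omega=O(\varepsilon),\qquad \Lambda_T[P_\omega]y^\varepsilon=\frac1T\int_{-1}^0e^{i\omega\theta}(\varphi^\varepsilon)'\,d\theta+O(\varepsilon).
$$
The functions $y^\varepsilon$ are uniformly bounded by Lemma 3.3(a), so (3.4) gives
$$
\int_{e_j}P_\omega u^\varepsilon\,dt\to-\frac1T\int_{-1}^0e^{i\omega\theta}\varphi'\,d\theta .
$$
By the Riemann–Lebesgue lemma, the $P_\omega$ tend weakly to zero and are asymptotically orthogonal. Also, $\|P_\omega\|^2=1/T-1/\tau_j=1/(T^2\kappa_j)$. Applying Bessel's inequality to finitely many of them and then exhausting $\Omega$, we obtain
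$$
\liminf\|u^\varepsilon-u\|^2\ge\kappa_j\|\varphi'\|^2.
$$
By weak convergence, this is the assertion.

(b) The formula for $x$ follows from $e^{-i\omega}=-1$. Take
$$
y=z+\sum_\omega\varphi_\omega\chi_\omega Y_\omega .
$$
Here $z$ and $Y_\omega=\overline{Y_{-\omega}}$ are fixed smooth functions that vanish near $\tau_j$ and equal $x$ and $1$, respectively, near $T$. Then $y$ has history $\varphi$. With $Z_\omega:=Y_\omega/(tG_\omega)$, Taylor's formula gives
$$
\ell(\chi_\omega Y_\omega)=\chi_\omega\big(i\omega t\,(Y_\omega/t)'+(b-c)Y_\omega\big)+O(\varepsilon)=i\omega t\,\chi_\omega G_\omega Z_\omega'+O(\varepsilon).
$$
Hence
$$
\|\ell y\|^2\to\|\ell^\circ z\|^2+\sum_\omega\omega^2|\varphi_\omega|^2\int_T^{\tau_j}t^2|Z_\omega'|^2dt.
$$
The minimum of the last integral under $Z_\omega(T)=1/T$ and $Z_\omega(\tau_j)=0$ is $\kappa_j$. By density, the permitted $Y_\omega$ approach this minimum, and the permitted $z$ approach $w_jx^2$. Finally, $\sum_\omega\omega^2|\varphi_\omega|^2=\|\varphi'\|^2$. ∎

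## 4. Independence of the scenarios

By (3.7), the limits of all the functionals $\xi_j$ lie in one plane. In Case III, however, Lemma 3.3(b) allows histories as large as any power of $1/\varepsilon$. What matters is therefore the linear independence of the full asymptotic series of the $\xi_j$.

By Lemma 3.1, the density $r_j$ in (3.5) has an asymptotic series in $\varepsilon$ with entire coefficients. The $n$-th derivative of this series at $t=0$ is the Taylor series in $\varepsilon$ of
$$
h_{j,n}:=a_jq\gamma_{j,n+1}-c_j\gamma_{j,n}=\frac{(a_jb_jq-c_j)\,\gamma_{j,n}}{1+a_jq^{n+2}}.
$$

**Lemma 4.1.** *Let $R$ be a set of non-elementary indices with pairwise distinct triples $(a_j,b_j,c_j)$. Then some minor of order $|R|$ of the matrix $(h_{j,n})_{j\in R,\,n\ge0}$ is a nonzero rational function of $q$.*

*Proof.* Let $\mathbb K$ be the countable field generated by all the coefficients. Fix $q>1$ transcendental over $\mathbb K$. It suffices to show that the real sequences $(h_{j,n})_{n\geq0}$ are linearly independent for this $q$. None of their terms vanishes, and
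$$
h_{j,n+1}=\rho_j(q^n)h_{j,n},\qquad\rho_j(x):=\frac{b_j+c_jqx}{1+a_jq^3x}. \tag{4.1}
$$

If $c_j=a_jb_j$, then $a_jb_j\ne0$, and $h_{j,n}$ is a nonzero constant times
$$
\frac{b_j^n}{(1+a_jq^{n+1})(1+a_jq^{n+2})}.
$$
A nontrivial combination of such sequences with a common $b_j=b$ equals $f(q^n)b^n$, where $f$ is rational. Moreover $f\ne0$, because the poles $-1/(a_jq)$ and $-1/(a_jq^2)$ are all distinct. The sequence $b^n$ satisfies (4.1) with the triple $(0,b,0)$.

A linear dependence would thus give a relation
$$
\sum_if_i(q^n)v_{i,n}=0\quad\text{for all large }n, \tag{4.2}
$$
with nonzero rational functions $f_i$. Each sequence $v_i$ has no zero terms and satisfies (4.1), for a triple with $c\ne ab$ or for a triple $(0,b,0)$. The triples are distinct. So are the associated functions $(b+cx)/(1+ax)$, because for $c\ne ab$ such a function is nonconstant and determines its triple.

Among the relations (4.2) between these sequences, choose one with the fewest terms. It has at least two. Replacing $n$ by $n+1$ gives a relation with coefficients $f_i(qx)\rho_i(x)$. The two coefficient vectors are proportional, since otherwise one term could be eliminated. Thus for two of the triples, say $(a,b,c)$ and $(\tilde a,\tilde b,\tilde c)$, we have
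$$
\rho(x)/\tilde\rho(x)=f(qx)/f(x)
$$
with a nonzero rational $f$. The right-hand side has equally many zeros and poles on each orbit $x_0q^{\mathbb Z}$, $x_0\ne0$, and its value at zero lies in $q^{\mathbb Z}$. The function
$$
\varrho(x):=\frac{(b+cx)(1+\tilde ax)}{(1+ax)(\tilde b+\tilde cx)}
$$
has the same two properties, since its factors are those of $\rho/\tilde\rho$ with arguments rescaled by powers of $q$.

The zeros and poles of $\varrho$, and its value at zero, lie in $\mathbb K$. Each orbit meets $\mathbb K$ at most once. Hence $\varrho$ has no zeros or poles and $\varrho(0)=1$. So $\varrho\equiv1$, which contradicts the distinctness of the associated functions. ∎

Call a family of functionals *free* if it consists of:

- some of the $\xi_j$, $j\notin D$, with pairwise distinct triples, and
- either the pair $X,\Delta$, or at most two of the $\xi_j$, $j\in D$, with distinct $a_j$.

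**Lemma 4.2.** *The Gram determinant in $H^*$ of a free family $\zeta_1,\dots,\zeta_s$ is $\asymp\varepsilon^{2k}$ for some integer $k\ge0$. For every $v\in\mathbb R^s$ there is $\varphi\in H$ with $\zeta_i(\varphi)=v_i$ for all $i$ and $\|\varphi\|_H\le C\varepsilon^{-k}|v|$.*

*Proof.* The integral term in (3.5) at $t=T$ equals
$$
\varepsilon\int_{-1}^0Te^{\varepsilon(\theta+1)}\,r_j\big(Te^{\varepsilon(\theta+1)}\big)\,\varphi(\theta)\,d\theta .
$$
Therefore each $\zeta_i$ has an asymptotic series in $H^*$. Its coefficients are measures, made of point masses at $-1$ and $0$ and a polynomial density.

We claim that these series are linearly independent over $\mathbb R[[\varepsilon]]$. Suppose a combination vanishes. Absorb the invertible factors $\Lambda_{j,T}1$ into its coefficients $\mu_j(\varepsilon)$, and write formally
$$
\sum_{j\notin D}\mu_jr_j=\sum_i\varepsilon^iU_i(t),\qquad U_i(Te^x)=\sum_lU_{i,l}\,x^l,
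$$
where the $U_i$ are entire. The density of the combination vanishes, which means that
$$
\sum_{i+l=n}U_{i,l}(\theta+1)^l\equiv0\qquad\text{for every }n.
$$
So all $U_{i,l}=0$, and all $U_i\equiv0$ by analyticity. Differentiating at $t=0$ gives $\sum_{j\notin D}\mu_jh_{j,n}=0$ in $\mathbb R[[\varepsilon]]$ for every $n$.

The minor in Lemma 4.1 is analytic in $\varepsilon$ near zero and has a nonzero Taylor series. Hence $\mu_j=0$ for $j\notin D$. The remaining members of the family, at most two, are independent already at $\varepsilon=0$. The claim follows.

Let $G$ be the Gram matrix. If the series of $\det G$ were zero, then $G\mu=0$ for some nonzero $\mu\in\mathbb R[[\varepsilon]]^s$. The nonzero series $\sum_i\mu_i\zeta_i$ would have zero scalar square, which is impossible in view of its leading coefficient. Since $\det G=\|\zeta_1\wedge\dots\wedge\zeta_s\|^2$, its leading term is a positive multiple of some $\varepsilon^{2k}$.

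The solution of least norm satisfies $\|\varphi\|_H^2=v^{\mathsf T}G^{-1}v\le C\varepsilon^{-2k}|v|^2$. ∎

## 5. Passage to the limit

**Theorem 5.1.** *Let $a_j\ne-1$ for $j=\overline{1,m}$, and let $y_0\neq 0$.*

(a) *$E(q)\to E_*$ as $q\to1+$. If $y^q$ are admissible and $\mathcal J_q(y^q)-E(q)\to0$, then $\ell_jy^q_j\to\ell_j^\circ z_j^*$ weakly in $L_2(e_j)$ for all $j$. In Cases I and III the convergence is strong.*

(b) *$E_*=E(1)$ in Case I and when $a_1=\dots=a_m=1$. Otherwise $E_*<E(1)$.*

(c) *$E_*=0$ if and only if Case III holds and the following condition fails:*
$$
b_1=c_1=0,\quad\text{and}\quad a_j\ne a_k\ \text{ for some }j,k\in D\setminus\{1\}. \tag{5.1}
$$

*Proof.* (a) We first use (3.1) to show that $\limsup E(q)\le E_*$. Let $(x^*,X^*,\Delta^*)$ be a minimizer in (2.6).

In Case I, take the constant history $x_1^*$ and apply (3.2).

In Case II, let $\varphi$ be as in Lemma 3.4(b), and put $x_j=X(\varphi)+\Delta(\varphi)/(1+a_j)$. Lemmas 3.2(b), 3.3(b) and 3.4(b), together with (3.7), give
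$$
\limsup E(q)\le Q(x)+\kappa\|\varphi'\|^2.
$$
These $\varphi$ are dense in $H$, and the right-hand side is continuous on $H$. Letting $\varphi$ tend to $X^*+\Delta^*(\theta+1)$ gives the required bound.

In Case III, Lemma 4.2 provides histories with
$$
X(\varphi)=X^*,\qquad\Delta(\varphi)=\Delta^*,\qquad\xi_j(\varphi)=x_j^*\ \ (j\notin D),\qquad\|\varphi\|_H\le C\varepsilon^{-k}.
$$
By (3.8), $\xi_j(\varphi)\to x_j^*$ for $j\in D$ as well. The last term in Lemma 3.3(b) is exponentially small. Hence Lemmas 3.2(b) and 3.3(b) give $\limsup E(q)\le Q(x^*)$.

For the converse, take admissible trajectories of bounded energy along any sequence $\varepsilon\to0$, with histories $\varphi^\varepsilon$. Pass to a subsequence along which the energies converge and the controls tend weakly to some $u_j$. Define $z$ by $\ell_j^\circ z_j=u_j$ and (2.4). By (2.5) and (3.9),
$$
\xi_j(\varphi^\varepsilon)\to x_j=z_j(T).
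$$
We show that $z$ satisfies the vertex conditions for some $X,\Delta$, and that
$$
\lim\mathcal J_q\ge\mathcal J_1(z)+\kappa\Delta^2. \tag{5.2}
$$
When $\kappa=0$, inequality (5.2) is weak lower semicontinuity of the norm.

In Case I, Lemma 3.2(a) or Lemma 3.3(a) gives $\|(\varphi^\varepsilon)'\|\to0$. Then $x_1=\dots=x_m$ by (3.7).

In Case II, Lemma 3.3(a) and (3.7) show that $\varphi^\varepsilon$ is bounded in $H$. We may assume that it tends weakly to some $\varphi$. By (3.7), $x_j=X(\varphi)+\Delta(\varphi)/(1+a_j)$. Lemma 3.4(a) and the inequality $\|\varphi'\|^2\ge\Delta(\varphi)^2$ give (5.2).

In Case III, edges with equal triples have equal $\xi_j$, and hence equal $x_j$. If all $a_j$ with $j\in D$ coincide, then by (3.8) so do the corresponding $x_j$, and we take $\Delta=0$. Otherwise two of the equations (3.8) show that $X(\varphi^\varepsilon)$ and $\Delta(\varphi^\varepsilon)$ converge, and we pass to the limit in (3.8).

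Thus $E(q)\to E_*$. For asymptotically optimal trajectories, (5.2) forces $z=z^*$ along every such subsequence, which proves weak convergence. If $\kappa=0$, the weighted norms of the controls also converge to that of the limit, so the convergence is strong.

(b) In Case I the two problems coincide. If all $a_j=1$, the conditions of Case II reduce to continuity, and $\Delta=0$ is optimal.

In the remaining cases, the delay-free minimizer has the vertex value
$$
\bar x=\frac{\alpha_1w_1\eta_1}{\sum_j\alpha_jw_j}\ne0.
$$
Put $\beta_j:=(1+a_j)^{-1}-(1+a_1)^{-1}$. The vectors $x_j=\bar x+\beta_j\Delta$ satisfy the vertex conditions. The derivative of $Q(x)+\kappa\Delta^2$ at $\Delta=0$ is $2\bar x\sum_{j\ge2}\alpha_jw_j\beta_j$. For $j\ge2$ we have
$$
(1+a_j)^{-1}\ge\tfrac12\ge(1+a_1)^{-1},
$$
and $\beta_j=0$ only if $a_j=a_1=1$. So the derivative is nonzero, and $E_*<E(1)$.

(c) By (2.6), $E_*=0$ means that $x=(\eta_1,0,\dots,0)$ is permitted with $\kappa\Delta^2=0$. This is impossible in Cases I and II. In Case III, $a_1$ differs from all the other $a_j$. The only requirement is therefore solvability of
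$$
X+\frac{\Delta}{1+a_j}=\eta_j,\qquad j\in D.
$$
This system is unsolvable exactly when (5.1) holds. ∎

It remains to find the rate at which the energy vanishes. Let $\mathbf M$ be the $m\times m$ matrix with rows
$$
\big(1,\ a_j,\ \nu_j,\ \nu_j\lambda_j,\ \dots,\ \nu_j\lambda_j^{m-3}\big),\qquad\nu_j:=a_j\lambda_j-c_j=b_j-\lambda_j .
$$
For $m=2$ the rows are $(1,a_j)$. Let $\mathbf M'$ be obtained from $\mathbf M$ by deleting the first row and the last column.

**Theorem 5.2.** *Let $a_1\ne-1$, $|a_1|\ge1>A>0$ and $y_0\neq0$, and let (5.1) fail. Then there is an odd integer $d\ge1$ such that*
$$
E(q)\asymp(\ln q)^{-d}\exp\Big(-\frac S{\ln q}\Big)\quad\text{as }q\to1+,\qquad S:=2\min_{j\ge2,\ a_j\ne0}\ \ln\frac1{|a_j|}\,\ln\frac{\tau_j}T .
$$
*If $\det\mathbf M\det\mathbf M'\ne0$, which holds for almost all coefficients, then $d=2m-3$.*

*Proof.* By (3.8), the span of $\xi_2,\dots,\xi_m$ is spanned by a free subfamily whose indices do not depend on $\varepsilon$. Since (5.1) fails and $a_1\ne a_j$ for $j\ge2$, the subfamily remains free after $\xi_1$ is added. The squared distance from $\xi_1$ to the span is the quotient of the two Gram determinants. By Lemma 4.2, the distance is $\asymp\varepsilon^n$ for an integer $n$, and $n\ge0$ because $\xi_1$ is bounded. Consequently, the least $H$-norm of a solution of
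$$
\xi_1(\varphi)=\eta_1^\varepsilon,\qquad\xi_2(\varphi)=\dots=\xi_m(\varphi)=0 \tag{5.3}
$$
is $\asymp\varepsilon^{-n}$. We prove the theorem with $d=2n+1$.

For the solution of least norm, $F_1=0$ by Lemma 3.2(b). Lemma 3.3(b) then gives
$$
E(q)\le C\varepsilon^{-2n-1}\max_{j\ge2}(|a_j|+C\varepsilon)^{2K_j-6}\le C\varepsilon^{-2n-1}e^{-S/\varepsilon}.
$$
Indeed, $(|a_j|+C\varepsilon)^{K_j}\asymp|a_j|^{K_j}$ if $a_j\ne0$, while the terms with $a_j=0$ decay faster than any exponential.

For the lower bound it now suffices to consider admissible $y$ with $\mathcal J_q(y)\le e^{-S/(2\varepsilon)}$. By (3.9), the history $\varphi$ of such a trajectory satisfies (5.3) up to exponentially small errors. By Lemma 4.2, it lies within $o(1)$ of an exact solution. So $\|\varphi\|_H\ge C^{-1}\varepsilon^{-n}$.

By (3.7), $\|\varphi\|_H\le C(|\xi_2(\varphi)|+\|\varphi'\|)$, and hence $\|\varphi'\|\ge C^{-1}\varepsilon^{-n}$. Applying Lemma 3.3(a) on an edge that realizes $S$, we obtain
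$$
\mathcal J_q(y)\ge C^{-1}\varepsilon^{-1}|a_j|^{2K_j}\|\varphi'\|^2\ge C^{-1}\varepsilon^{-2n-1}e^{-S/\varepsilon}.
$$

Finally we compute $n$. The leading term of $r_j$ is $\nu_je^{\lambda_jt}$. Expanding the coefficients of the series of $r_j$ about $T$ in (3.5), we get in $H^*$
$$
\frac{\Lambda_{j,T}}{p_j(T)}=\delta_0+a_jq\,\delta_{-1}+\sum_{l=0}^{m-3}\varepsilon^{l+1}\big(\nu_j\lambda_j^l+O(\varepsilon)\big)B_l+O(\varepsilon^{m-1}).
$$
Here $\delta_0$ and $\delta_{-1}$ are point evaluations, and the functionals
$$
B_l\varphi:=\frac1{l!\,\varepsilon^{l+1}}\int_T^{qT}(s-T)^l\,y(s/q)\,ds
$$
do not depend on $j$. They converge in $H^*$ to the moments $\frac{T^{l+1}}{l!}\int_{-1}^0(\theta+1)^l\varphi\,d\theta$. These moments, $\delta_0$ and $\delta_{-1}$ are linearly independent.

Expand $\xi_1\wedge\dots\wedge\xi_m$ and $\xi_2\wedge\dots\wedge\xi_m$ by multilinearity. Up to nonzero factors, their leading terms are
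$$
\varepsilon^{(m-1)(m-2)/2}\det\mathbf M\qquad\text{and}\qquad\varepsilon^{(m-2)(m-3)/2}\det\mathbf M'.
$$
If both determinants are nonzero, the distance from $\xi_1$ to the span is the quotient of the norms of these products. Hence $n=m-2$.

The numbers $(a_j,\lambda_j,\nu_j)$ are coordinates on the set of triples with $a_j\ne-1$. The monomials $1,a,\nu,\nu\lambda,\dots$ are linearly independent, so both determinants are nonzero polynomials in these coordinates. They vanish only on a null set. ∎

**Remark 5.1.** For $|a_1|\ge1$, the construction in Lemma 3.2(b) shows that the Cauchy problem on $e_1$ has many solutions in $W_2^1$. The drop in energy is not caused by this non-uniqueness. Admissible trajectories that are constant near $t=0$ are dense, so they give the same $E(q)$. By the method of steps, each of them is determined by its control within this class.

**Remark 5.2.** On deeper trees the limit of the energy need not exist. Let $e_2$ and $e_3$ be two copies of $[1,2]$ leaving the end of $e_1=[0,1]$, and let $e_4=[2,3]$ continue $e_2$. The delay passes through both internal vertices, and the terminal conditions are imposed on $e_3$ and $e_4$. Take
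$$
(a_1,a_2,a_3,a_4)=(2,\tfrac12,0,0),\qquad b_j=c_j=0,\qquad\alpha_j=y_0=1.
$$
Integrating the first two equations gives
$$
y_1(1)+2q\,y_1(1/q)=1+2q+\int_0^1u_1\,ds,
$$
$$
y_2(t)+\frac q2\,y_2(t/q)=y_1(1)+\frac q2\,y_1(1/q)+\int_1^tu_2\,ds. \tag{5.4}
$$
Let $q$ be close to $1$, and choose the integer $n$ with $2q^{-n}\in(1/q,1]$.

Suppose $q^n\ne2$. Take a history with $y_1(1)=0$ and $y_1(1/q)=(1+2q)/(2q)$. By Lemma 3.2(b), it is reached with $u_1=0$. Put $u_2=0$. By (5.4), $y_2(2)$ is a nonconstant affine function of the free value $y_1(2q^{-n})$, so we can make $y_2(2)=0$. Continuing by zero on $e_3$ and $e_4$, we get $E(q)=0$.

Suppose $q^n=2$, and let an admissible trajectory have energy $\delta^2$. The equations on $e_3$ and $e_4$ give $|y_1(1)|\le\delta$ and $|y_2(2)|\le\delta$. The right-hand side of (5.4) is then $(1+2q)/4+O(\delta)$. Iterating (5.4) over $t=q,q^2,\dots,q^n$ yields $y_2(2)=\frac12+o(1)+O(\delta)$ as $n\to\infty$. So $\delta$ is bounded away from zero.

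Thus on this tree $\liminf_{n\to\infty}E(2^{1/n})>0$, whereas $E(q)=0$ for every other $q$ close to $1$.

## References

1. G. Berkolaiko, P. Kuchment, *Introduction to Quantum Graphs*, AMS, Providence, 2013.
2. D. Grieser, Spectra of graph neighborhoods and scattering, *Proc. London Math. Soc.* **97** (2008), 718–752.
3. S. Buterin, Functional-differential operators on geometrical graphs with global delay and inverse spectral problems, *Results Math.* **78** (2023), Art. 79.
4. S. Buterin, On damping a control system with global aftereffect on quantum graphs: Stochastic interpretation, *Math. Methods Appl. Sci.* **48** (2025), 4310–4331.
5. S. A. Buterin, On damping a control system of arbitrary order with global aftereffect on a tree, *Math. Notes* **115** (2024), 877–896.
6. N. N. Krasovskii, *Theory of Motion Control*, Nauka, Moscow, 1968.
7. A. L. Skubachevskii, On the problem of damping a control system with aftereffect, *Dokl. Ross. Akad. Nauk* **335** (1994), 157–160.
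8. A. Iserles, On the generalized pantograph functional-differential equation, *European J. Appl. Math.* **4** (1993), 1–38.
9. L. E. Rossovskii, Elliptic functional differential equations with contractions and extensions of independent variables of the unknown function, *J. Math. Sci.* **223** (2017), 351–493.
10. A. P. Lednov, On damping a delay control system with global contraction on a temporal tree, arXiv:2509.02608.
11. A. P. Lednov, On the damping of a neutral-type control system on a temporal star graph with time-proportional delay, *Contemp. Math. Fundam. Directions* **71** (2025), no. 4, 642–654; arXiv:2510.03579.
12. W. P. Su, J. R. Schrieffer, A. J. Heeger, Solitons in polyacetylene, *Phys. Rev. Lett.* **42** (1979), 1698–1701.
13. R. D. Driver, Linear differential systems with small delays, *J. Differential Equations* **21** (1976).
14. I. Győri, M. Pituk, Special solutions of neutral functional differential equations, *J. Inequal. Appl.* **6** (2001), 99–117.
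15. J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, New York, 1993.
16. M. Petkovšek, H. S. Wilf, D. Zeilberger, *A = B*, A K Peters, Wellesley, 1996.
17. J. K. Hale, S. M. Verduyn Lunel, Effects of small delays on stability and control, *Oper. Theory Adv. Appl.* **122** (2001), 275–301.
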